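# The cost of scale-consistent pivoting for the Gittins and Whittle indices: dense and two-dimensional projects

Claude

*Autonomous unpublished manuscript*

## Abstract

Niño-Mora's fast-pivoting algorithm finds the Whittle index of an $n$-state project in $(2/3)n^3+O(n^2)$ operations after initialization. He suggested that this count, which is that of Gaussian elimination, cannot be lowered. Fast matrix multiplication does lower it, but the limits of pivoting methods have remained unknown.

We study *scale-consistent* algorithms for the marginal metrics that define the discounted index. These add only quantities measured in the same units, and divide only by unit-free quantities that are nonzero when the data vanish. Within this class we prove the following, even when the ranking of the states is known in advance.

- The count $(2/3)n^3$ is optimal for dense classic projects, leading constant included.
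- Dense restless projects need at least $(4/3)n^3-O(n^2)$ operations, initialization included.
- On a square lattice whose states are ranked by a linear function, the index needs $\Omega(n^2)$ operations, although one policy can be evaluated in $O(n^{3/2})$.

A sparse pivoting algorithm, which also tests indexability, meets the last bound within a factor $\log n$. For unrestricted algorithms we give a conditional lower bound, by reducing 4-clique detection to Gittins index computation on a lattice with bounded jumps.

## 1. Introduction

Consider a discounted semi-Markov restless bandit project with state space $\mathcal N=\{1,\dots,n\}$. At each decision epoch the project is engaged ($a=1$) or rested ($a=0$). A stage begun in state $i$ under action $a$ earns expected discounted reward $r_i^a$ and consumes an expected discounted amount $q_i^a$ of a resource. It leads to state $j$ with discounted probability $\psi_{ij}^a\ge 0$, where $\sum_j\psi_{ij}^a<1$.

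Let the resource cost $\lambda$ per unit. Write $\Delta_i(\lambda)$ for the gain from engaging rather than resting in state $i$, given optimal behavior afterwards. The project is *indexable* if there are numbers $\lambda_i^*$ with

$$\operatorname{sgn}\Delta_i(\lambda)=\operatorname{sgn}(\lambda_i^*-\lambda)\qquad(i\in\mathcal N,\ \lambda\in\mathbb R).\tag{1}$$

These numbers form the *Whittle index* [1]. A *classic* project is frozen while rested, and then earns and consumes nothing. Its Whittle index is the Gittins index.

The fast-pivoting algorithm of Niño-Mora [2] computes the index of a project satisfying his PCL-indexability conditions. It takes $(2/3)n^3+O(n^2)$ operations once an initial tableau is available. That paper raises two questions.

The first is whether the count can be reduced. It argues that this is unlikely, because the computation involves solving a linear system. Gast, Gaujal and Khun [3] later obtained $O(n^{2.5286})$ operations by fast matrix multiplication, so an optimality theorem has to restrict the class of algorithms.

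The second is how much can be saved on structured projects, in particular those with a multi-dimensional state. On a two-dimensional lattice Gaussian elimination takes $O(n^{3/2})$ operations, and the dense case suggests that the index might cost the same.

We address both questions for *scale-consistent programs* that evaluate the marginal resource metrics, which are the denominators of the index values (Section 3). Such a program need not maintain a tableau, operate on rows or avoid cancellation. Table 1 gives the results.

| Projects | Evaluating one policy | Computing the index |
|---|---|---|
| Dense, classic | $\frac23n^3+O(n^2)$ | $\frac23n^3+O(n^2)$ |
| Dense, restless | $\frac23n^3+O(n^2)$ | between $\frac43n^3-O(n^2)$ and $\frac{10}3n^3+O(n^2)$ |
| Square lattice, nearest-neighbor moves | $\Theta(n^{3/2})$ | $\Omega(n^2)$ and $O(n^2\log n)$ |

*Table 1. Worst-case operation counts of the best scale-consistent programs. The dense upper bounds and the $O(n^{3/2})$ bound were known.*

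Within this class, then, the suggestion in [2] is correct for dense classic projects. The analogy behind it does not extend further. Restlessness at least doubles the cost, and in two dimensions the index is harder than a linear system by a factor of order at least $\sqrt n$.

The lower bounds in Table 1 use no unproved hypothesis, but they hold only within the class. For arbitrary algorithms we prove a conditional result. Computing Gittins indices to accuracy $n^{-8}$ on two-dimensional lattices with bounded jumps, in time $O(n^{3/2-\varepsilon})$, would give a truly subcubic algorithm for detecting 4-cliques.

### Structure of the Paper

Section 2 discusses earlier work. Section 3 recalls the marginal metrics and defines the class of programs. Section 4 develops the lower-bound method, which Sections 5 and 6 apply to dense and to lattice projects. Section 7 gives the sparse algorithm, and Section 8 treats unrestricted algorithms. Sections 9 and 10 discuss and summarize the results.

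## 2. Review of Related Literature

The adaptive-greedy scheme for the Whittle index is due to Niño-Mora [4]. Its fast-pivoting implementations appear in [5] for classic projects and in [2] for restless ones. Other cubic methods include state elimination [6] and the algorithm of Akbarzadeh and Mahajan [7]. Besides giving a subcubic algorithm, [3] asks whether the Whittle index is harder to compute than the Gittins index. Theorem 1 answers this for scale-consistent programs.

Klyuev and Kokovkin-Shcherbak [8] proved Gaussian elimination optimal among methods that operate on whole rows and columns. Strassen [9] showed that it is not optimal in general. For matrix multiplication, cubic lower bounds are known for monotone programs [10] and for strongly stable ones [11]. Our homogeneity condition is in the spirit of the latter work. Making selected intermediate results vanish and then counting dimensions is a standard device of algebraic complexity [12]. Here we apply it to the divisors of a program, after restriction to cycles of the transition diagram.

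Nested dissection solves lattice systems in $O(n^{3/2})$ operations [13], and it extends to planar graphs [14]. Hoffman, Martin and Rose [15] proved this order optimal among elimination orderings. Theorem 2(b) extends their bound, for nonsymmetric data, to all scale-consistent programs.

The algorithm of Section 7 is assembled from known parts: nested dissection, rank-one updating of triangular factors [16, 17], and the parametric indexability test of [2, 3]. We include it to show that the lower bound is nearly attained.

Section 8 borrows two ideas from work on dynamic graph problems. These are laying out a matrix on a grid [18], and encoding clique detection in a sequence of insertions [19].

## 3. Marginal Metrics and Scale-Consistent Programs

### 3.1. Marginal Metrics

The *diagram* of a project is the set of arcs $(i,j)$ on which the $\psi_{ij}^a$ may be nonzero. A project is *dense* if its diagram contains all arcs.

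For an active set $S\subseteq\mathcal N$, form $\Psi^S$, $q^S$ and $r^S$ by using action 1 in $S$ and action 0 elsewhere. Put

$$G^S=(I-\Psi^S)^{-1}q^S,\qquad D_S=\det(I-\Psi^S),$$

$$g_i^S=q_i^1-q_i^0+\sum_j(\psi_{ij}^1-\psi_{ij}^0)G_j^S.\tag{2}$$

Define $F^S$ and $f^S$ in the same way with $r$ in place of $q$. The quantities $g_i^S$ and $f_i^S$ are the *marginal resource* and *marginal reward metrics*.

The adaptive-greedy scheme ranks the states as $j_1,\dots,j_n$, sets $S_k=\{j_1,\dots,j_k\}$, and returns

$$\lambda_{j_k}^*=f_{j_k}^{S_{k-1}}\big/\,g_{j_k}^{S_{k-1}}.\tag{3}$$

For a classic project, the metrics in (3) are obtained by setting $\Psi^0$, $q^0$ and $r^0$ to zero. In that case $D_S=\det(I-\Psi^1_{SS})$.

### 3.2. The Class of Programs

Suppose each state keeps its accounts in its own unit. A change of units by factors $s_i>0$ replaces $q_i^a$, $r_i^a$ and $\psi_{ij}^a$ by $s_iq_i^a$, $s_ir_i^a$ and $s_i\psi_{ij}^a/s_j$. It leaves (3) unchanged. Accordingly, we regard the data as indeterminates with *degrees* in $\mathbb Z^n$:

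$$\deg q_i^a=\deg r_i^a=e_i,\qquad \deg\psi_{ij}^a=e_i-e_j.$$

Nonzero constants have degree $0$, and the constant zero may be given any degree.

**Definition 1.** A straight-line program using $+,-,\times,\div$ on the data and on real constants is *scale-consistent* if:

1. the operands of each sum or difference have the same degree;
2. each divisor has degree $0$ and is nonzero when all the data are zero.

A sum or difference inherits the degree of its operands, and a quotient that of its numerator. Degrees add under multiplication.

Each result of such a program has a power series at the origin. All monomials of that series have the degree assigned to the result.

A program *computes the index* for a given ranking if its outputs include the $n$ denominators in (3). The ratios (3) are formed outside the program. We charge neither for them nor for comparisons.

Lower bounds for straight-line programs also cover algorithms that branch on signs. Every ranking arises on a nonempty open set of PCL-indexable projects: take small $\psi_{ij}^a$, take $q_i^1>q_i^0$, and separate the ratios $(r_i^1-r_i^0)/(q_i^1-q_i^0)$. On some smaller open set the algorithm follows a single branch. That branch then computes the metrics identically as rational functions.

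Gaussian elimination on $I-\Psi^S$ with diagonal pivots, in any order, is scale-consistent. So are principal pivoting and Sherman–Morrison updates for a change of action. In particular, the loop of the fast-pivoting algorithm is scale-consistent. The same holds for computing its initial tableau from $(I-\Psi^1)(I-\Psi^0)^{-1}$ by elimination. That step costs $\frac83n^3+O(n^2)$ operations in general and $O(n^2)$ for classic projects, which gives the dense upper bounds in Table 1.

Methods that avoid cancellation belong to the class automatically.

**Lemma 1.** *Suppose a program computes marginal metrics of a classic project using only nonnegative constants, sums, products, and the map $u\mapsto1/(1-u)$ on series with constant term below $1$. After its zero and unused results are removed, it is scale-consistent.*

*Proof.* All results are nonzero series with nonnegative coefficients. The outputs are homogeneous for the degree above, and we work backwards from them.

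If a sum or product of two such series is homogeneous, then so is each operand, since no monomials cancel. For a sum, the two degrees agree. If $1+u+u^2+\cdots$ is homogeneous, then $u$ has degree $0$, and the divisor $1-u$ satisfies condition 2. ∎

## 4. Groundwork for the Lower Bounds

### 4.1. Poles of the Metrics

We say that a program *runs* at a complex data point $\xi$ if its evaluation there meets no zero divisor.

Let $\mathcal D_S$ be the whole diagram for a restless project, and the subdiagram induced on $S$ for a classic one.

**Lemma 2.** *Suppose $\mathcal D_S$ is strongly connected and has at least two states. Let a program output either $G_i^S$ for a state $i$ of $\mathcal D_S$, or $g_j^S$ for a state $j\notin S$ that has an arc into $\mathcal D_S$. Then $D_S(\xi)\ne0$ at every point $\xi$ where the program runs.*

*Proof.* We first check the classical fact that $D_S$ is irreducible. Its monomials correspond to unions of vertex-disjoint cycles of $\mathcal D_S$.

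Suppose $D_S=PQ$, where both factors have constant term $1$. Since $D_S$ is multilinear, $P$ and $Q$ share no variable. No monomial of $D_S$ contains two variables from one row, so all variables of a row belong to the same factor. Color each state by that factor.

Each monomial of $P$ or $Q$ is also a monomial of $D_S$. The monomial of a simple cycle therefore cannot split between the factors, and so every simple cycle has one color. By strong connectivity all states have one color, and one factor is constant.

Next, $G_i^S$ is a sum over all walks from $i$, with positive coefficients, so it is not a polynomial. Nor is $g_j^S$, because the coefficient of $\psi_{ji}^1$ in (2) is $G_i^S$. By Cramer's rule, either function becomes a polynomial on multiplication by $D_S$. Its denominator in lowest terms is thus $D_S$.

Finally, if the program runs at $\xi$, induction expresses each result as a fraction whose denominator is nonzero at $\xi$. For the output, $D_S$ divides that denominator. ∎

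### 4.2. Critical Multiplications

A *circular subdiagram* consists of disjoint nonempty classes of states $C_1,\dots,C_m$, with $m\ge3$ and subscripts taken modulo $m$, together with a set $\Gamma$ of transition variables. Each variable of $\Gamma$ is of one of two kinds:

- it leads from some $C_h$ to $C_{h+1}$, in which case it *crosses gap $h$*;
- it has both ends in one class.

The variables of the second kind must form no directed cycle.

We declare some gaps *free*. We also choose a nonempty family of sets of gaps, called *windows*. Each window must contain at least two gaps, at least one of them free.

A monomial in $\Gamma$ is *long* if it crosses every gap of some window, and *short* otherwise. A multiplication is *critical* if the series of its two operands contain short monomials whose product is long.

Let $X\subseteq\Gamma$ be the set of variables that cross free gaps. For $z\in\mathbb C^X$, let $\xi(z)$ be the data point at which $X$ equals $z$, the rest of $\Gamma$ equals $1$, and all other data equal $0$.

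**Lemma 3.** *Let $c_1,\dots,c_p$ be forms of positive degree in $X$. Suppose a scale-consistent program fails to run at $\xi(z)$ whenever $c_t(z)=1$ for some $t$. Then the number of its critical multiplications is at least the codimension of $\{c_1=\dots=c_p=0\}$ in $\mathbb C^X$.*

*Proof.* For a monomial $\mu$ in $\Gamma$, let $\kappa_h(\mu)$ count its crossings of gap $h$, with multiplicity. Then

$$\kappa_h(\mu)-\kappa_{h-1}(\mu)=\sum_{i\in C_h}(\deg\mu)_i.\tag{4}$$

We use two facts.

(A) *Short monomials of equal degree have equal crossing numbers.* By (4), the degree determines the crossing numbers up to a common additive constant. For a short monomial the least of them is $0$.

(B) *The only short monomial of degree $0$ is $1$.* Any other monomial of degree $0$ is a nonzero circulation. It contains a directed cycle, which must cross every gap.

For a result $u$ of the program, let $\bar u$ be the part of its series made up of short monomials in $\Gamma$. A multiple of a long monomial by a monomial in $\Gamma$ is long. We therefore have the following rules.

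- Constants and variables of $\Gamma$ are unchanged, and all other data become $0$.
- For a sum or difference, $\overline{u\pm v}=\bar u\pm\bar v$.
- For a quotient, $\bar v$ is a nonzero constant, by (B) and Definition 1. Hence $\overline{u/v}=\bar u/\bar v$.
- For a noncritical multiplication, $\overline{uv}=\bar u\bar v$.
- For a critical multiplication, (A) shows that all monomials of $\bar u\bar v$ have the same crossing numbers. They are all long, so $\overline{uv}=0$.

In particular, every $\bar u$ is a polynomial. In the last case the monomials cross a free gap, so $z\mapsto(\bar u\bar v)(\xi(z))$ is either zero or a form of positive degree.

Suppose there are $w$ critical multiplications. The common zeros of their forms make up a cone $Z\subseteq\mathbb C^X$ of codimension at most $w$.

Take $z\in Z$. By the rules above and induction, evaluating the program at $\xi(z)$ gives each result $u$ the value $\bar u(\xi(z))$. Every divisor thus takes a nonzero value, and the program runs.

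Hence no $c_t$ takes the value $1$ on $Z$. Since $Z$ is a complex cone and $c_t$ is a form of positive degree, $c_t$ vanishes on $Z$. The common zero set of the $c_t$ therefore has codimension at most $w$. ∎

## 5. Dense Projects

**Theorem 1.** *Let $n\ge4$, and fix any ranking of the states.*

*(a) A scale-consistent program computing the index of a dense classic project performs at least $\frac23(n-1)(n-2)(n-3)-1$ operations.*

*(b) For a dense restless project, it performs at least $\frac43(n-1)(n-2)(n-3)-n$ operations.*

*(c) A scale-consistent program computing $G_1^{\mathcal N}$ for a dense project performs at least $\frac23n(n-1)(n-2)-1$ operations.*

*Proof.* Number the states by rank. In (a) keep only the output $g_n^{S_{n-1}}$, in (b) only the $n$ denominators in (3), and in (c) only $G_1^{\mathcal N}$. Delete all operations on which these outputs do not depend. Let $p$ be the number of outputs kept.

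*Multiplications.* Take three states $i<j<k$, with $k\le n-1$ in (a) and (b). Choose either directed triangle on them. Let the classes be the three single states, and let $\Gamma$ contain the variables on the three arcs. Declare all gaps free, and let every pair of gaps be a window.

In (a) and (c), the relevant determinant at $\xi(z)$ is $1$ minus the product of the three active variables. Lemmas 2 and 3 give at least one critical multiplication.

In (b), write $x_a,y_a,z_a$ for the variables on the arcs leaving $i,j,k$ under action $a$. The determinants for $S_0,S_i,S_j,S_k$ are $1$ minus

$$x_0y_0z_0,\qquad x_1y_0z_0,\qquad x_1y_1z_0,\qquad x_1y_1z_1,$$

respectively. No variable divides all four monomials, so their common zero set has codimension at least $2$. There are thus at least two critical multiplications.

The operand degrees of a critical multiplication are positive multiples of the degrees of two different arcs of the triangle. They determine the directed triangle, so no multiplication is critical for two triangles.

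Let $M$ count the multiplications that are critical for some triangle. There are $m(m-1)(m-2)/3$ directed triangles on $m$ states. It therefore suffices to find $M-p$ further operations.

*Further operations.* Call a nonconstant monomial *pure* if all its variables lie on a single arc joining two distinct states. The series with no constant term and no pure monomial form an ideal $\mathfrak a$.

Each operand of a critical multiplication contains a pure monomial, so it lies outside $\mathfrak a$. The result lies in $\mathfrak a$, because a pure or constant monomial cannot split into factors with the two operand degrees. Hence no critical result is an operand of a critical multiplication.

For each result that is not an output, select one place where it is used as an operand. These selections arrange the noncritical operations into trees. The root of each tree is either an output or an operand of a critical multiplication. Each critical result that is not an output occupies an operand position in one of the trees.

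A tree with $b$ operations has $b+1$ operand positions besides its internal links. If all of them hold critical results, its root lies in $\mathfrak a$ and so must be an output. Every other tree accommodates at most $b$ critical results. Summing over the trees, the number of noncritical operations is at least $M-p$. ∎

Part (a) shows that the count in [5] is optimal in the class, up to $O(n^2)$. By part (b), no scale-consistent initialization of the loop in [2] can cost less than $\frac23n^3-O(n^2)$.

## 6. Projects with a Two-Dimensional State

Let the state space be $\{1,\dots,N\}^2$, so that $n=N^2$. Let the diagram consist of the arcs between nearest neighbors, in both directions. A ranking is *linear* if some nonzero linear function of the state $(x,y)$ is nondecreasing along it. Ranking two queues by their total workload is an example.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold for classic and for restless lattice projects with $N\ge13$.*

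*(a) For every linear ranking, a scale-consistent program computing the index performs at least $c_0n^2$ multiplications.*

*(b) A scale-consistent program computing one component of $G^{\mathcal N}$ performs at least $c_0n^{3/2}$ multiplications.*

*Proof.* Setting the passive data to zero reduces the restless case to the classic one. By the symmetries of the square, we may take the linear function to be $cx+y$ with $0\le c\le1$. Put $h=\lfloor N/13\rfloor$ and

$$T_t=\{(x,y):cx+y\le11h+t\},\qquad t=1,\dots,h.$$

Each $T_t$ is one of the sets $S_k$ with $k<n$. It is closed under decreasing either coordinate, and it contains the box $[1,8h]\times[1,3h]$.

The next state in the ranking has a neighbor in $T_t$. This is the state below it or, if it lies in the first row (which forces $c>0$), the state to its left. Lemma 2 therefore applies to each $T_t$.

*Step 1: combs.* Choose integers

$$x_1\in[1,h],\quad x_2\in(3h,4h],\quad x_3\in(6h,7h],$$

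$$y_3\in[1,h],\quad y_1\in(h,2h],\quad y_2\in(2h,3h].$$

Subscripts $s$ are taken modulo $3$. Define nine disjoint segments:

$$C_s^\uparrow=\{(x_s,y):y\ge y_{s-1}\},\qquad C_s^\downarrow=\{(x_s+1,y):y\ge y_s\},$$

$$C_s^-=\{(x,y_s):x_s+1<x<x_{s+1}\}\ \ (s=1,2),\qquad C_3^-=\{(x,y_3):x_1<x\le x_3\}.$$

They lie on nine different lattice lines. We take them as classes in the cyclic order $C_1^\uparrow,C_1^\downarrow,C_1^-,C_2^\uparrow,\dots,C_3^-$. The set $\Gamma$ contains:

- the upward arcs within each $C_s^\uparrow$ and the downward arcs within each $C_s^\downarrow$;
- the rightward arcs within $C_1^-$ and $C_2^-$, and the leftward arcs within $C_3^-$;
- the arc from the bottom of $C_s^\downarrow$ into $C_s^-$, and the arc from $C_s^-$ to the bottom of $C_{s+1}^\uparrow$;
- the *rungs* $(x_s,y)\to(x_s+1,y)$ for $y>3h$.

We call this circular subdiagram a *comb*, and $C_s^\uparrow\cup C_s^\downarrow$ its $s$th *tooth*. The three gaps crossed by rungs are free. The windows $W_1,W_2,W_3$ are given by the three gaps in

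$$W_s:\quad C_{s-1}^-\to C_s^\uparrow\to C_s^\downarrow\to C_s^-.$$

There are $h^6$ combs.

*Step 2: each comb has at least $h$ critical multiplications.* A simple cycle of the comb is specified by one rung in each tooth, and any two such cycles meet. The cycle lies in $T_t$ exactly when its three rungs do.

Let $A_{s,t}$ be the sum of the rung variables of tooth $s$ that have both ends in $T_t$. Then

$$D_{T_t}(\xi(z))=1-A_{1,t}A_{2,t}A_{3,t}.$$

Each $A_{s,1}$ is nonzero, and each increase of $t$ adds one rung to every tooth. The $3h$ linear forms $A_{s,t}$ are therefore independent.

The common zero set of the $h$ products is thus a union of linear subspaces of codimension $h$. Lemmas 2 and 3 give the claim.

*Step 3: a critical multiplication involves three parameters.* Associate tooth $s$ with the parameter $x_s$, and $C_s^-$ with $y_s$. For a multiplication, let $B$ be the set of states at which the degree of at least one operand is nonzero. This set does not depend on the comb.

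Suppose the multiplication is critical for a comb. Then there are short monomials $\mu,\mu'$, of the two operand degrees, whose product crosses all gaps of some $W_s$. In particular $B$ lies in the comb.

By (4), if $\mu$ or $\mu'$ crosses exactly one of two consecutive gaps, then $B$ meets the class between them. Each of $\mu,\mu'$ misses a gap in every window. Hence:

- one of them crosses some but not all gaps of $W_s$, so $B$ meets tooth $s$;
- one crosses the last gap of $W_s$ and misses a gap of $W_{s+1}$, so $B$ meets $C_s^-$ or tooth $s+1$;
- one crosses the first gap of $W_s$ and misses a gap of $W_{s-1}$, so $B$ meets $C_{s-1}^-$ or tooth $s-1$.

Thus $B$ meets classes associated with three different parameters.

*Step 4: a multiplication is critical for only $O(h^3)$ combs.* We first replace $B$ by a set of bounded size. Let $B'$ consist of the points $b\in B$ with the following property: on each of the two lattice lines through $b$, one side of $b$ holds at most six points of $B$.

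A line contains at most $14$ points of $B'$. If $B$ lies in a comb, it is covered by nine lines, so $|B'|\le126$.

We claim that every class $C$ of that comb which meets $B$ also meets $B'$. Let $\ell$ be the line of $C$, and let $b$ be the first point of $B\cap C$ along $\ell$. Earlier points of $B$ on $\ell$ belong to segments perpendicular to $\ell$, so there are at most six.

The other line through $b$ is the line of at most one segment. That segment avoids $b$, so it lies on one side of $b$. The opposite side holds at most six points of the comb. Hence $b\in B'$, as claimed.

By Step 3, three of the six parameters must each equal a coordinate of a point of $B'$, or such a coordinate minus one. This leaves $O(1)$ possibilities for those parameters and $h^3$ for the others.

*Step 5: counting.* By Step 2 there are at least $h^7$ pairs consisting of a comb and a multiplication critical for it. By Step 4 there are $\Omega(h^4)=\Omega(n^2)$ multiplications, which proves (a).

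For (b), apply Step 2 to the single set $\mathcal N$. It gives one critical multiplication per comb, and hence $\Omega(h^3)$ in all. ∎

## 7. A Sparse Pivoting Algorithm

Fix an elimination order for the diagram, with arcs taken in both directions. Let $\phi\ge n$ be the number of positions that may be nonzero in the resulting triangular factors. This order is unrelated to the ranking by index, and it is never changed.

**Lemma 4.** *When one state is added to $S$, the factorization $I-\Psi^S=LDU$ can be updated by $O(\phi)$ scale-consistent operations.*

*Proof.* We use Bennett's recurrence [16]. The matrix changes by $\gamma xy^{\mathsf T}$, where $\gamma=1$, $x=e_p$ for the added state $p$, and $y^{\mathsf T}$ is the change in row $p$.

Let $d$ be the first pivot. Let $l$ and $u^{\mathsf T}$ be the off-diagonal parts of the first column of $L$ and the first row of $U$. Split $x=(x_1,x_2)$ and $y=(y_1,y_2)$ after their first entries, and compute

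$$d'=d+\gamma x_1y_1,\qquad \tilde x=x_2-x_1l,\qquad \tilde y=y_2-y_1u,$$

$$l'=l+\frac{\gamma y_1}{d'}\,\tilde x,\qquad u'=u+\frac{\gamma x_1}{d'}\,\tilde y,\qquad \gamma'=\frac{\gamma d}{d'}.$$

Expansion shows that $d',l',u'$ are the new entries. It also shows that the Schur complement changes by $\gamma'\tilde x\tilde y^{\mathsf T}$, so we may recurse.

All pivots are positive, because both matrices are strictly diagonally dominant with positive diagonal. The new factors fit the same pattern as the old ones, so only entries in that pattern need be computed. Updating $x$ and $y$ in place gives a total cost of $O(\phi)$.

Throughout, the entry of $x$ for state $i$ has degree $e_i-e_p$, and that of $y$ has degree $e_p-e_i$. Each divisor has degree $0$ and equals $1$ at zero data. ∎

Write $h_i^S(\lambda)=f_i^S-\lambda g_i^S$.

**Algorithm SP.** Set $S=\emptyset$ and $\mu=+\infty$, and factor $I-\Psi^S$. Then repeat the following steps.

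1. Compute $F^S$ and $G^S$ from the factors, and then $f^S$ and $g^S$.
2. Check that, for all $\lambda<\mu$ sufficiently near $\mu$, $h_i^S(\lambda)$ is positive for $i\in S$ and negative for $i\notin S$. If not, return "not indexable."
3. If no $h_i^S$ has a zero below $\mu$, stop. Return "indexable" if $S=\mathcal N$, and "not indexable" otherwise.
4. Replace $\mu$ by the largest such zero, and put $E=\{i:h_i^S(\mu)=0\}$. If $E$ meets $S$, return "not indexable."
5. For each $i\in E$, set $\lambda_i^*=\mu$, add $i$ to $S$, and update the factors.

**Theorem 3.** *For any discounted semi-Markov project, Algorithm SP decides indexability, and returns the exact Whittle index if it exists, in $O(n\phi)$ arithmetic operations and comparisons. Apart from the ratios $f_i^S/g_i^S$, its arithmetic is scale-consistent. With a nested dissection order the count is:*

- *$O(n^2\log n)$ for planar diagrams, and for square lattices with bounded jumps;*
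- *$O(n^{3-2/d})$ for cubic lattices with bounded jumps in a fixed dimension $d\ge3$.*

*Proof.* By the optimality equations, $S$ is optimal at price $\lambda$ exactly when $h^S(\lambda)$ is nonnegative on $S$ and nonpositive elsewhere. In that case $\Delta(\lambda)=h^S(\lambda)$.

If the check in step 2 succeeds, its strict signs persist down to the next value of $\mu$. Hence $\Delta=h^S$ on that interval, finite endpoints included. If the algorithm returns "indexable," these intervals cover the real line. Each $\Delta_i$ then vanishes only at the price where $i$ is added, and has the signs required by (1).

Conversely, suppose the project is indexable. We show by induction that each round begins with $S=\{i:\lambda_i^*\ge\mu\}$. This set is optimal, with strict signs, between $\mu$ and the next smaller index value, or for all $\lambda<\mu$ if there is none. So step 2 succeeds. If a smaller index value exists, step 4 finds it together with exactly the states that attain it. Otherwise $S=\mathcal N$, and step 3 accepts.

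There are at most $n+1$ rounds and $n$ updates, each costing $O(\phi)$. The tests need only the signs of the metrics and comparisons of their ratios. The initial factorization costs $O(n\phi)$. Nested dissection gives $\phi=O(n\log n)$ in the first case and $\phi=O(n^{2-2/d})$ in the second [13, 14]. ∎

## 8. Extension to Unrestricted Algorithms

We now drop scale consistency, at the price of a conditional conclusion and slightly longer jumps.

**Theorem 4.** *Consider discrete-time classic projects on a square lattice with $n$ states, with jumps of at most $9$ in each coordinate. Let all data, including the discount factor, be rationals of $O(\log n)$ bits. Suppose all Gittins indices of such a project can be found to within $n^{-8}$ in time $O(n^c)$, where $c>1$. Then a 4-clique in an $N$-vertex graph can be detected in time $O(N^{2c})$.*

*Proof.* Let the graph have vertices $1,\dots,N$ and edge set $E$. Put

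$$\beta=1-\frac1N,\qquad T=N(4N+2),\qquad \eta=\frac1{4N(T+1)}.$$

We build eight projects with discount factor $\beta$, one for each $\sigma\in\{0,1\}^3$. They differ only in their rewards.

*Transitions.* Start with an $N\times N$ array of cells, each containing an absorbing *trap*.

A *bus* along a line of cells has an entry state and an exit state in each cell. The entry states lead deterministically to the last cell of the line, and there to its exit state. The $k$th exit state leaves the bus with probability $1/k$, and otherwise moves to exit state $k-1$. The process thus leaves the bus at a uniformly distributed cell within $2N$ steps.

There are six families of buses, connected as in Table 2. Each move in the table takes place within one cell. If the stated condition fails, the process goes to the trap.

| Family | Line | Exit cell | Condition | Next state |
|---|---|---|---|---|
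| 1 | $(a,\cdot)$ | $(a,b)$ | $ab\in E$ | entry of family 2 |
| 2 | $(\cdot,b)$ | $(v,b)$ | $vb\in E$ | gate $P_{v,b}$ |
| 3 | $(\cdot,b)$ | $(w,b)$ | $bw\in E$ | entry of family 4 |
| 4 | $(w,\cdot)$ | $(w,v)$ | $vw\in E$ | gate $Q_{v,w}$ |
| 5 | $(w,\cdot)$ | $(w,a)$ | $wa\in E$ | entry of family 6 |
| 6 | $(\cdot,a)$ | $(v,a)$ | none | gate $R_{v,a}$ |

*Table 2. Connections between the buses.*

The *successors* of the gates $P$, $Q$ and $R$ are, respectively, the entry of family 3, the entry of family 5 and the trap, all in the same cell. Cell $(a,v)$ also holds two *probes*, whose successor is its entry of family 1. A gate or probe moves to its successor with probability $\eta$, and otherwise to the trap.

Each cell has $18$ states. We pad it with traps to a $5\times5$ block. This gives a lattice with $n=25N^2$ states and jumps of at most $9$.

*Rewards.* Bus states earn $0$ and traps earn $-T-1$. Each gate or probe is given a slot $\tau\in\{1,\dots,T\}$ and earns $-\tau$.

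The slots are divided into consecutive rounds $v=1,\dots,N$. Round $v$ has an opening slot, then four slots for each $a=1,\dots,N$, then a closing slot. They are assigned as follows.

- The gates $P_{v,\cdot}$ take the opening slot if $\sigma_1=1$, and the closing slot otherwise.
- The gates $Q_{v,\cdot}$ are placed in the same way according to $\sigma_2$.
- Of the four slots for $a$, the middle two go to the probes of cell $(a,v)$.
- The gate $R_{v,a}$ takes the first of those four slots if $\sigma_3=1$, and the last otherwise.

*What the indices reveal.* For $u=-\lambda\in[0,T+1]$, the optimal values satisfy

$$V_i(u)=\max\Big\{0,\ r_i+u+\beta\sum_jp_{ij}V_j(u)\Big\},\qquad 0\le V_i(u)\le N(T+1).$$

In this range it is optimal to engage bus states and to rest traps. A gate or probe with slot $\tau$ and successor $s$ has index $-u^*$, where

$$u^*=\tau-\beta\eta V_s(u^*)\in[\tau-\tfrac14,\tau].\tag{5}$$

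Fix $v$ and $a$. Let $u_1<u_2$ be the values (5) for the two probes of cell $(a,v)$, and let $s$ be their successor. On $[u_1,u_2]$, the engaged gates are exactly those whose slots precede the probes. No probe can be reached from $s$.

Hence $V_s$ is affine on this interval. Its slope $\gamma_\sigma$ is the total discounted probability of the paths from $s$ that visit only engaged states. By (5),

$$\gamma_\sigma=\frac{1-\delta}{\beta\eta\,\delta},\qquad\text{where }\delta=u_2-u_1\ge\tfrac34.$$

Indices accurate to $n^{-8}$ therefore determine $\gamma_\sigma$ to within $O(N^{-13})$.

*Detecting a clique.* On the interval just considered, $\sigma_1,\sigma_2,\sigma_3$ switch on the gates $P_{v,\cdot}$, $Q_{v,\cdot}$ and $R_{v,a}$, respectively. They affect no other gate. Consequently

$$\sum_\sigma(-1)^{3-\sigma_1-\sigma_2-\sigma_3}\gamma_\sigma$$

is the total discounted probability of the paths from $s$ that pass through some $P_{v,b}$ and some $Q_{v,w}$ and end at $R_{v,a}$.

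Such a path exists exactly when $ab,vb,bw,vw,wa\in E$ for some $b$ and $w$. It has probability $\eta^2N^{-6}$ and length $O(N)$. The sum is therefore either $0$ or $\Omega(N^{-12})$, and for large $N$ the computed indices tell which.

The graph has a 4-clique exactly when the sum is positive for some edge $va$. Apart from the eight index computations, the reduction takes $O(N^2)$ operations on numbers of $O(\log N)$ bits. ∎

The standard fast method for 4-cliques multiplies an $N\times N^2$ matrix by an $N^2\times N$ matrix [20]. It takes at least $N^3$ steps, whatever the exponent of matrix multiplication. We know of no method with exponent below $3$, and Theorem 4 would give one if $c<3/2$. By contrast, one policy of these projects can be evaluated to the same accuracy in nearly linear time [21].

## 9. Discussion

Both conditions in Definition 1 are needed. Without the first, Strassen's method evaluates a policy in subcubic time. Without the second, a program could replace each $\psi_{ij}^a$ by the unit-free quantity $\psi_{ij}^aq_j^1/q_i^1$, and then run any algorithm. The subcubic method of [3] is thus compatible with Theorem 1, which shows that any such improvement has to leave the class.

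The proofs also explain the difference between the dense and lattice cases. A triangle sees at most four policies along the ranking. A comb sees on the order of $\sqrt n$ policies that differ in all three teeth, and these require as many separate multiplications.

Several questions remain open. We have not determined the optimal constant for dense restless projects, which lies between $4/3$ and $10/3$. A factor $\log n$ separates Theorems 2(a) and 3. We have no matching lower bound in dimension three or more. Finally, Theorem 4 uses paths that cross, so it does not exclude much faster approximate algorithms for strictly planar diagrams.

## 10. Conclusions

For scale-consistent programs that evaluate the marginal metrics of discounted projects, we have shown the following.

- The fast-pivoting count $(2/3)n^3$ is optimal for dense classic projects.
- Dense restless projects need asymptotically at least twice as many operations.
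- On a square lattice with a linear ranking, the index needs $\Omega(n^2)$ operations, against $\Theta(n^{3/2})$ for evaluating one policy.
- On planar diagrams and on two-dimensional lattices with bounded jumps, $O(n^2\log n)$ operations suffice to test indexability and compute the index.

For arbitrary algorithms, computing Gittins indices to accuracy $n^{-8}$ on two-dimensional lattices with bounded jumps is at least as hard as detecting a 4-clique on $\Theta(\sqrt n)$ vertices.
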